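# The price of decomposability: DRL\* versus RLT relaxations of the stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank $d$ DRL\* relaxation of Minoux and Ouzia is the rank $d$ Sherali–Adams (RLT) relaxation without its top-degree symmetry conditions, an omission which makes it block-decomposable. For the edge formulation of the stable set problem, a theorem of Lovász and Schrijver says that nothing is lost at rank 1. We ask whether the same holds at higher rank and, if not, whether a few more rounds of DRL\* make up the loss. Both answers are negative for every fixed $d\ge2$. We construct $n$-vertex graphs of treewidth at most $d+1$ on which one round of rank $d$ RLT gives the stable set polytope, while rank $d$ DRL\* needs $\Theta(\log n)$ rounds. We also construct graphs of bounded degree on which an inequality given by one round of rank $d$ RLT requires $\Omega(n)$ rounds of rank $d$ DRL\*. These orders are the largest possible for graphs of bounded treewidth and for arbitrary graphs, respectively.

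## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. Its stable sets, identified with their incidence vectors, are the solutions of

$$x_i+x_j\le 1\quad\text{for all } ij\in E,\tag{1}$$
$$0\le x_j\le1\quad\text{for all } j\in V,\tag{2}$$
$$x_j\in\{0,1\}\quad\text{for all } j\in V.\tag{3}$$

We write $\mathrm{STAB}(G)$ for their convex hull and $\mathrm{FRAC}(G)$ for the polytope defined by (1)–(2).

Standard ways to strengthen such a relaxation include Lift-and-Project (L&P) [2], the Lovász–Schrijver operators [7] and the RLT hierarchy [10]; see [5] for a comparison. Minoux and Ouzia [9] introduced a hierarchy, DRL\*, lying between L&P and RLT. At rank $d$ it allows a monomial of degree $d+1$ to be represented by different variables in different blocks of constraints. The resulting linear program is decomposable, and is therefore suited to generating cuts by Benders' method. Equating these variables through the *symmetry conditions* gives back RLT.

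A five-variable numerical example in [9] shows that the two relaxations can differ at rank 2. In the computational experiments of that paper, however, they are close or equal. Cases of equality are also studied in [4] for MAX-2SAT at rank 1, and in [9] for linearized pseudoboolean problems.

The classical case of equality is the stable set problem. At rank 1, DRL\* and RLT are the operators $N_0$ and $N$ of [7], and Lovász and Schrijver proved that both turn $\mathrm{FRAC}(G)$ into the odd cycle relaxation. Lipták and Tunçel [6] conjectured that the iterates of $N_0$ and $N$ also agree. Au and Tunçel [1], in the work closest to ours, refuted this with graphs on seven vertices. Iterating $N_0$ gives up symmetry at every stage, though, whereas DRL\* keeps it in all degrees but the last. This suggests a question which does not seem to have been asked.

*Does rank $d$ DRL\* coincide with rank $d$ RLT on $\mathrm{FRAC}(G)$? If not, how many rounds of the former can one round of the latter be worth?*

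In the present paper we show that, for every fixed $d\ge2$, equality fails and the worst-case number of rounds is $\Theta(n)$. Among graphs of treewidth at most $d+1$ it is $\Theta(\log n)$, and this is attained on graphs where RLT is exact. These results concern which inequalities are obtained. We make no claim about the size of integrality gaps.

Section 2 describes the inequalities valid for the two closures. Section 3 isolates a local obstruction for DRL\*. Section 4 nests this obstruction recursively to obtain the graphs on which RLT is exact (Theorem 7). Section 5 connects copies of it along an expander to obtain the linear bound (Theorem 12). Section 6 concludes.

## 2. The two closures and their valid inequalities

Throughout, $d\ge2$ is fixed. Polynomials are reduced using $x_j^2=x_j$, and $x^H=\prod_{j\in H}x_j$. For $J\subseteq V$ and $\sigma\in\{0,1\}^J$, put
$$F_\sigma=\prod_{j:\,\sigma_j=1}x_j\prod_{j:\,\sigma_j=0}(1-x_j).$$
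For a polynomial $p$ and a polytope $K\subseteq[0,1]^V$, we denote by $p_\sigma$ and $K_\sigma$ the polynomial and the polytope in the remaining variables obtained by fixing $x_J=\sigma$. The linear part of an affine function $g$ is $g^{\rm lin}$, and $e_j$ is a unit vector.

Multiply the inequalities describing $K$, including the bounds and $1\ge0$, by all $F_\sigma$ with $|J|\le d$. Expand $F_\sigma$ into monomials $x^H$, and replace $x^H$ by $\theta^H_0$ and $x_j\cdot x^H$ by $\theta_j^H$, where
$$\theta_0^\emptyset=1,\qquad \theta_0^{\{j\}}=x_j,\qquad \theta^H_j=\theta_0^{H\cup\{j\}}\quad\text{if }|H\cup\{j\}|\le d.\tag{4}$$
The projection of this system onto $x$ is the rank $d$ DRL\* closure [9, Section 2.3 and Proposition 7], which we denote by $D(K)$. Factors of degree less than $d$ are sums of factors of degree $d$, and are included only for convenience.

The variables not covered by (4) are the $\theta_j^J$ with $|J|=d$ and $j\notin J$. Each occurs only in the constraints associated with $J$. Requiring that $\theta^J_j$ depend only on $J\cup\{j\}$ gives the closure $\mathrm{RLT}_d(K)$ [9, Theorem 9].

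Both operators depend only on $K$, are monotone, and keep all 0–1 points. We write $D^t$ for $t$ rounds of $D$.

### 2.1. The DRL\* closure

Let $|J|\le d$. A *$J$-block for $K$* is a polynomial $p$ of degree at most $d$ such that, for every $\sigma\in\{0,1\}^J$, the function $p_\sigma$ is affine and nonnegative on $K_\sigma$.

**Lemma 1.** *An affine function that is a sum of blocks for $K$ is nonnegative on $D(K)$. If $K$ contains a 0–1 point, every affine function nonnegative on $D(K)$ is such a sum.*

**Proof.** Let $p$ be a $J$-block. Adding a large multiple of
$$\sum_{j:\,\sigma_j=0}x_j+\sum_{j:\,\sigma_j=1}(1-x_j)$$
to $p_\sigma$ gives an affine function $g_\sigma$ that is nonnegative at every vertex of $K$. Then $p=\sum_\sigma F_\sigma g_\sigma$. In the linearization of this sum, the coefficient of $\theta_j^J$ (for $|J|=d$, $j\notin J$) is that of $x^Jx_j$ in $p$, namely zero. So the linearized system implies the inequality obtained from $p\ge0$ by replacing each $x^H$ with $\theta_0^H$. Summing over the blocks proves the first assertion.

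Conversely, by Farkas' lemma, an affine $g$ nonnegative on $D(K)\neq\emptyset$ is a nonnegative combination of linearized constraints. Group them according to $J$. This writes $g$ as a sum of polynomials $\sum_\sigma F_\sigma g_\sigma$ with $g_\sigma\ge0$ on $K$. A variable $\theta_j^J$ not covered by (4) occurs neither in $g$ nor in another group, so it cancels within its own group. Each polynomial therefore has degree at most $d$ and is a block. □

Blocks are nonnegative on the 0–1 points of $K$. Hence, if their sum vanishes at such a point, each of them does.

**Lemma 2.** *If $K$ contains a 0–1 point, then $D^t(K_\rho)\subseteq D^t(K)_\rho$ for every partial 0–1 assignment $\rho$ and every $t$.*

**Proof.** Substituting $\rho$ in a block for $K$ gives a block for $K_\rho$. By Lemma 1, every inequality valid for $D(K)$ thus restricts to one valid for $D(K_\rho)$. This is the case $t=1$, and monotonicity gives the rest. □

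### 2.2. The RLT closure

Call a set of vertices *small* if it has at most $d+1$ elements, or has $d+2$ elements and contains an edge. The next two lemmas are standard in substance; see [3,5,11].

**Lemma 3.** *Let $\hat x\in \mathrm{RLT}_d(\mathrm{FRAC}(G))$. There is a linear functional $L$ on polynomials, with $L(x_j)=\hat x_j$, whose restriction to the variables of any small set $B$ is the expectation under a distribution on the stable subsets of $B$.*

**Proof.** A lifted solution defines $L$ up to degree $d+1$. If $ij\in E$ and $|H|\le d-1$, then $L$ is nonnegative on $x^Hx_ix_j$ and on $x^Hx_i(1-x_i-x_j)=-x^Hx_ix_j$. Extend $L$ by zero in higher degrees. It then vanishes on every monomial containing an edge.

The numbers $L(F_\sigma)$, $\sigma\in\{0,1\}^B$, sum to one and vanish when $\sigma$ is not stable. If $|B|\le d+1$, they are nonnegative by the products with the bounds. Otherwise take an edge $ij$ in $B$. Modulo $x_ix_j$, each $F_\sigma$ is zero, or is a factor on $B\setminus\{i,j\}$ multiplied by $x_i$, $x_j$ or $1-x_i-x_j$. So $L(F_\sigma)\ge0$ again. □

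**Lemma 4.** *If $G$ has a tree decomposition whose bags are small, then $\mathrm{RLT}_d(\mathrm{FRAC}(G))=\mathrm{STAB}(G)$.*

**Proof.** The distributions of Lemma 3 agree on intersections of bags. Sample the root bag, and then each further bag conditionally on its intersection with its parent. Every edge lies in a bag, so the result is a random stable set with mean $\hat x$. □

## 3. A local obstruction for DRL\*

From now on the name of a vertex also denotes its variable.

### 3.1. The core

The *core* has vertices $z_1,\dots,z_d,c,c',u,u'$. Put $a=z_{d-1}$, $b=z_d$ and $Z=z_1\cdots z_{d-2}$, with $Z=1$ if $d=2$. The edges are $cc'$ and the four edges between $\{u,u'\}$ and $\{a,b\}$. Let
$$\varphi=Z\big((1-a)(1-b)-u\big)c+Zab(1-c-c')+Z\big((1-a)(1-b)-u'\big)c'.\tag{5}$$
Each summand is nonnegative on stable sets. Their variables form the small sets
$$\{z_1,\dots,z_d,u,c\},\quad\{z_1,\dots,z_d,c,c'\},\quad\{z_1,\dots,z_d,c',u'\}.\tag{6}$$
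The monomials of degree $d+1$ cancel between different summands:
$$\varphi=Z(1-a-b-u)c+Z(1-a-b-u')c'+Zab.$$

We shall make $\varphi$ linear by attaching gadgets for certain products, called *atoms*. The *special* atom is $A_0=Zuc$. The set $\mathcal A$ of *ordinary* atoms has $3d+1$ members:

- $Zac,\ Zbc,\ Zac',\ Zbc',\ Zu'c'$;
- $E_k=z_1\cdots z_{k-1}(1-z_k)$ for $1\le k\le d$;
- $cE_k$ and $c'E_k$ for $1\le k\le d-2$.

Since $E_1+\dots+E_k=1-z_1\cdots z_k$, we have
$$\varphi+A_0+\sum_{A\in\mathcal A}A=1+c+c'.\tag{7}$$

For each atom $A$ and each unnegated factor $x$ of $A$, add a new vertex $\bar x$ adjacent to $x$, called a *companion* of $x$. The set $S_A$ of *terminals* of $A$ consists of these companions and of the vertices $x$ for which $1-x$ is a factor. Thus $|S_A|\le d$. When $\bar x=1-x$ for all companions, $A=1$ exactly when all its terminals are zero.

Let $w=\{z_1,\dots,z_d\}$ and $W=\{z_1,\dots,z_d,c,c'\}$. Superscripts denote flipped coordinates. From (5), $\varphi(w)=1$, while
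$$\varphi(w^\alpha)=\varphi(w^{\alpha\beta})=0\quad\text{for distinct }\alpha,\beta\in W\text{ with }\{\alpha,\beta\}\ne\{c,c'\}.\tag{8}$$
All these sets are stable.

The *trigger* of $E_k$ is $z_k$. The trigger of any other ordinary atom is whichever of $c,c'$ it contains. An ordinary atom is zero at every point that agrees with $w$ on its trigger.

### 3.2. Responses

Consider a graph containing the core, the companions, and a set $V_A$ of further vertices for each atom $A$. These sets are pairwise disjoint. Any remaining vertices are held at constant 0–1 values.

Suppose that each ordinary $V_A$ carries three 0–1 vectors $\mathrm{off}_A,\mathrm{on}^1_A,\mathrm{on}^2_A$, and that every vertex of $V_A$ has the same value in $\mathrm{off}_A$ as in at least one of the other two. The set $V_{A_0}$ carries just two vectors, $\mathrm{off}_{A_0}$ and $\mathrm{on}^1_{A_0}$. For every atom put $\delta_A=\mathrm{on}_A^1-\mathrm{off}_A$.

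A *response* to a stable set $\xi$ of the core extends $\xi$ by setting $\bar x=1-x$, using $\mathrm{off}_A$ when $A(\xi)=0$, and using an on-vector when $A(\xi)=1$. It is *tight* if $\varphi(\xi)=0$. The response that always chooses $\mathrm{on}^1_A$ is denoted by $R(\xi)$.

A $J$-block $p$ is *blind* if it vanishes on all tight responses and has the following property.

**(B)** If $A\in\mathcal A$, $V_A\cap J=\emptyset$, and two tight responses both equal $\sigma$ on $J$ but give different values to $A$, then $p_\sigma^{\rm lin}(\delta_A)=0$.

**Proposition 5.** *If an affine function $g$ is a sum of blind blocks, then $g^{\rm lin}(\delta_{A_0})=0$.*

**Proof.** We first show that $p(R(w))=0$ for every blind $J$-block $p$. Let $\sigma_0$ be the restriction of $R(w)$ to $J$. Say that $j\in J$ *pins* $\alpha\in W$ if $j$ is $\alpha$, is a companion of $\alpha$, or lies in $V_A$ for an ordinary atom with trigger $\alpha$. Each $j$ pins at most one of the $d+2$ elements of $W$, so at least two are unpinned.

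*Case 1: there is an unpinned pair $\{\alpha,\beta\}\neq\{c,c'\}$.* Consider the responses $R$ to $w,w^\alpha,w^\beta,w^{\alpha\beta}$. On these four points $A_0$ is zero because $u=0$. So is every ordinary atom with $V_A\cap J\ne\emptyset$, because its trigger is not flipped. Hence all four responses equal $\sigma_0$ on $J$. The last three are tight by (8). Moreover,
$$R(w)+R(w^{\alpha\beta})-R(w^\alpha)-R(w^\beta)=\sum_{A\in\mathcal A}\big(A(w^{\alpha\beta})-A(w^\alpha)-A(w^\beta)\big)\delta_A.\tag{9}$$
An atom with a nonzero coefficient here equals 1 on one of the three tight points. It equals 0 on $w^\alpha$ or $w^\beta$, since at most one of these flips its trigger. By (B), $p_{\sigma_0}^{\rm lin}$ annihilates the right side of (9). Thus $p(R(w))=0$.

In the remaining cases $|J|=d$, and each $z_k$ is pinned by exactly one element of $J$.

*Case 2: some $j\in J$ lies in a set $V_A$.* Then $A=E_k$ for some $k$, and $V_A\cap J=\{j\}$. Repeat Case 1 with $\alpha=z_k$ and $\beta=c'$, using for this atom an on-vector that agrees with $\mathrm{off}_A$ at $j$. The four responses still equal $\sigma_0$ on $J$. The atom $E_k$ does not involve $c'$, so its coefficient in (9) is zero. Again $p(R(w))=0$.

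*Case 3: for each $k$, the set $J$ contains $z_k$ or one of its companions.* The assignments $\sigma$ then correspond to the values of $(z_1,\dots,z_d)$. Let $\eta$ be $e_{c'}$ minus the unit vectors of all companions of $c'$.

For $\sigma\ne\sigma_0$, let $\xi$ have the corresponding $z$-values, with $c=c'=u=0$ and $u'=(1-a)(1-b)$. Both $\xi$ and $\xi^{c'}$ are stable, and $\varphi$ vanishes on both by (5). The difference $R(\xi^{c'})-R(\xi)$ is $\eta$ plus vectors $\delta_A$ to which (B) applies. Hence $p_\sigma^{\rm lin}(\eta)=0$.

For $j\notin J$, the coefficient of $x^Jx_j$ in $p$ is $\sum_\sigma(-1)^{d-|\sigma|}p_\sigma^{\rm lin}(e_j)$, where $|\sigma|$ counts the ones in $\sigma$. This coefficient is zero since $\deg p\le d$. It follows that $p_{\sigma_0}^{\rm lin}(\eta)=0$ as well.

Now $R(w^{c'})-R(w)$ is $\eta$ plus the vectors $\delta_A$ with $A(w^{c'})=1$. These atoms have trigger $c'$, so they vanish at $w^c$. Property (B) applies to them through the tight responses $R(w^{c'})$ and $R(w^c)$. Therefore $p(R(w))=p(R(w^{c'}))=0$.

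We have shown that $g(R(w))=0$. On stable sets of the core, $g(R(\xi))$ equals a polynomial
$$\psi=\text{(an affine function)}+\sum_{A\in\mathcal A\cup\{A_0\}}g^{\rm lin}(\delta_A)\,A$$
of degree at most $d$. It vanishes at $w$ and at every stable zero of $\varphi$.

Consider the cube on $z_1,\dots,z_d,c$, with the other variables zero. Its points are stable, and $\varphi$ is nonzero only at $w$ and at $\xi_1=\{z_1,\dots,z_{d-2},c\}$. The alternating sum of $\psi$ over this $(d+1)$-cube is zero, so $\psi(\xi_1)=0$.

The cube on $z_1,\dots,z_{d-2},u,c$ also consists of stable sets, and there $\varphi$ is nonzero only at $\xi_1$. So $\psi$ vanishes on this cube, and its coefficient of $Zuc$ is zero. That coefficient is $g^{\rm lin}(\delta_{A_0})$. □

## 4. Graphs on which the RLT closure is exact

We construct graphs $G_t$, each with a distinguished vertex $m$ and an affine function $f_t$. A stable set is *tight* if $f_t$ vanishes on it. Each $G_t$ comes with two tight sets, $O^+\ni m$ and $O^-\not\ni m$.

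Let $G_0$ be a triangle containing $m$, let $f_0=1-\sum_jx_j$, and let $O^\pm$ be singletons. To obtain $G_{t+1}$, take a new core with its companions and add the following.

- For $A_0$, add a vertex $m$ adjacent to $S_{A_0}$. This is the new distinguished vertex, and $V_{A_0}=\{m\}$.
- For each $A\in\mathcal A$, add an edge $v^1v^2$ and two copies of $G_t$, with distinguished vertices $m^1,m^2$. These form $V_A$. Join $m^i$ to $S_A$, and join $v^i$ to the neighbours of $m^i$ within copy $i$.

The vector $\mathrm{off}_A$ uses $O^-$ in both copies and has $v^1=v^2=0$. The vector $\mathrm{on}_A^i$ changes copy $i$ to $O^+$ and sets $v^i=1$. For $A_0$ the two vectors are $m=0$ and $m=1$. All responses are stable. Define
$$f_{t+1}=1+c+c'-m-\sum_{A\in\mathcal A}(v_A^1+v_A^2)+\sum_{\text{companions}}(1-x-\bar x)+\sum_{\text{copies}}f_t.$$
By (7), $f_{t+1}$ equals $\varphi(\xi)$ on every response to $\xi$. We may therefore take $O^-=R(\emptyset)$ and $O^+=R(\{z_1,\dots,z_{d-2},u,c\})$.

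**Lemma 6.** *For every $t\ge0$ the following hold.*

(i) *$G_t$ has a tree decomposition with small bags, one of which contains $m$ and all its neighbours. The degree of $m$ is at most $d$.*

(ii) *$f_t$ is nonnegative on stable sets, and its coefficient of $m$ is $-1$.*

(iii) *If an affine function is nonnegative on $D^t(\mathrm{FRAC}(G_t))$ and vanishes on all tight sets, then its coefficient of $m$ is zero.*

**Proof.** For $t=0$, (i) and (ii) are clear. For (iii), the average $(1/3,1/3,1/3)$ of the tight sets is interior to $\mathrm{FRAC}(G_0)$, so the function is zero. Assume now that the lemma holds for $t$.

(i) Start with the path of three bags (6). The variables of each atom $A$ lie in one of them. Attach to it a path of bags which begins with these variables and ends with $S_A$, by repeatedly adding a companion $\bar x$ and then dropping $x$. These bags have at most $d+1$ elements.

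For $A_0$, append $S_{A_0}\cup\{m\}$. For ordinary $A$, append $S_A\cup\{m^1,m^2\}$ and then $\{m^1,m^2,v^1,v^2\}$. To the latter attach, for $i=1,2$, the bag formed by $v^i$, $m^i$ and the neighbours of $m^i$ in copy $i$. Join this bag to the bag of copy $i$ provided by the induction hypothesis. Each bag in this paragraph contains an edge and has at most $d+2$ elements.

(ii) By (7), $f_{t+1}-\varphi$ is a sum with one term for each atom. For ordinary $A$ the term is $A-v^1-v^2$, plus the slacks $1-x-\bar x$ of its companions, plus $f_t$ on its two copies. On a stable set this could be negative only if some $v^i=1$, the slacks are zero, and $f_t<1$ on copy $i$.

In that case $m^i=1$, since otherwise adding $m^i$ would give a stable set of the copy with $f_t<0$. So all terminals are zero, $A=1$, and the term is nonnegative after all. The term for $A_0$ is $A_0-m$ plus companion slacks, which is also nonnegative.

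(iii) Let $g$ be nonnegative on $D^{t+1}(\mathrm{FRAC}(G_{t+1}))$ and vanish on the tight sets. By Lemma 1, it is a sum of blocks for $D^t(\mathrm{FRAC}(G_{t+1}))$, each vanishing on the tight sets. Since $\delta_{A_0}=e_m$, Proposition 5 reduces the claim to (B).

Let $p$, $\sigma$ and $A$ be as in (B). Let $T^+$ and $T^-$ be the two tight responses, with $A=1$ and $A=0$ respectively. Changes inside $V_A$ preserve agreement with $\sigma$, so we may assume that $T^+$ uses $\mathrm{on}_A^2$.

Fix all variables outside copy 1 as in $T^+$. Every outside neighbour of the copy is then zero. By Lemma 2, the resulting restriction of $p_\sigma$ is nonnegative on $D^t(\mathrm{FRAC}(G_t))$. It vanishes on all tight sets of $G_t$, because they extend to tight sets of $G_{t+1}$. By induction, its coefficient of $m^1$ is zero. As it vanishes on both $O^+$ and $O^-$, we also have $p^{\rm lin}_\sigma(\delta_A)=\gamma$, where $\gamma$ is the coefficient of $v^1$ in $p_\sigma$.

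In $T^+$, switch to $\mathrm{on}_A^1$ and delete $v^1$. This gives a stable set on which $p_\sigma=-\gamma$. In $T^-$, replace copy 1 by $O^+\setminus\{m^1\}$ and add $v^1$. This gives a stable set on which $p_\sigma=\gamma$. Both values are nonnegative, so $\gamma=0$. □

**Theorem 7.** *For every $d\ge2$ and $t\ge0$, the graph $G_t$ has treewidth at most $d+1$ and $O_d((6d+2)^t)$ vertices, and*
$$\mathrm{RLT}_d(\mathrm{FRAC}(G_t))=\mathrm{STAB}(G_t)\ne D^t(\mathrm{FRAC}(G_t)).$$

**Proof.** The treewidth bound and the equality follow from Lemmas 6(i) and 4. By Lemma 6(ii) and (iii), the inequality $f_t\ge0$ is valid for $\mathrm{STAB}(G_t)$ but not for $D^t(\mathrm{FRAC}(G_t))$. Finally, $|V(G_{t+1})|=(6d+2)|V(G_t)|+O(d^2)$. □

Taking $t=1$, the Lovász–Schrijver equality fails at rank $d$ on a graph with $O(d^2)$ vertices. The following standard separator argument shows that the logarithmic number of rounds has the right order.

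**Proposition 8.** *If $G$ has $n$ vertices and treewidth $k$, then $\min\{n,(k+1)(\lfloor\log_2n\rfloor+1)\}$ rounds of $D$ give $\mathrm{STAB}(G)$.*

**Proof.** Let $r(U)$ be the least $t$ such that the projection of $D^t(\mathrm{FRAC}(G))$ onto $U$ lies in $\mathrm{STAB}(G[U])$. Since $D(K)\subseteq\mathrm{conv}\{x\in K:x_v\in\{0,1\}\}$, we have $r(U\cup\{v\})\le r(U)+1$. Also, $r(U)$ is the maximum of its values on the components of $G[U]$. Removing a suitable set of at most $k+1$ vertices from $G[U]$ leaves components of size at most $|U|/2$. Both bounds follow by induction. □

## 5. Graphs requiring linearly many rounds

In Section 4 every gadget has private copies of the previous graph, which makes the size exponential in $t$. We now use $N$ modules of constant size, each of which serves the gadgets of its neighbours in an expander.

### 5.1. The construction

Fix $\Delta\ge32d$ for which there are arbitrarily large simple $\Delta$-regular graphs whose adjacency eigenvalues, apart from the largest, have absolute value at most $\Delta/8$. The non-bipartite Ramanujan graphs of [8], for which the bound is $2\sqrt{\Delta-1}$, provide such a $\Delta$. Let $\Lambda$ be one of these graphs, with $N$ nodes.

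**Lemma 9.** *For each set $X$ of nodes of $\Lambda$, some nodes outside $X$ can be declared* safe for $X$ *in such a way that:*

(i) *every node is safe for $\emptyset$;*

(ii) *if $M$ is safe for $X$, $|X|\le N/64$, $X'\supseteq X$ and $|X'\setminus X|\le2d$, then some neighbour of $M$ is safe for $X'$.*

**Proof.** For a function $h$ on the nodes, let $(Qh)(M)$ be its average over the neighbours of $M$ minus its overall average. Then $\|Q\|\le1/8$ in the Euclidean norm. The map $h\mapsto\mathbf 1_X+4|Qh|$ is a contraction with ratio $1/2$, so it has a unique fixed point $h_X$. We have $h_\emptyset=0$, $h_X\ge\mathbf 1_X$, and
$$\|h_{X'}-h_X\|\le2\|\mathbf 1_{X'}-\mathbf 1_X\|.$$

Declare $M$ safe when $h_X(M)<1$. Under the assumptions of (ii), $|(Qh_X)(M)|<1/4$, and the overall average of $h_X$ is at most $2\sqrt{|X|/N}\le1/4$. So the average of $h_X$ over the neighbours of $M$ is less than $1/2$. By Cauchy–Schwarz, passing to $h_{X'}$ raises it by at most $2\sqrt{2d/\Delta}\le1/2$. Some neighbour therefore has $h_{X'}<1$. □

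Put $P=(6d+2)\Delta$. The graph $G_\Lambda$ has one *module* for each node of $\Lambda$. A module consists of a core, its companions, and the following.

- There is a path $q_0q_1\cdots q_{2P}$. The vertex $q_{2P}$ is joined to the companion $\bar c\in S_{A_0}$, and $q_0$ is joined to the other $d-1$ terminals of $A_0$. The $P$ vertices $q_i$ with $i$ odd are called *ports*. Each port $q_i$ has its own edge $y\bar y$, with $\bar y$ joined to $q_{i-1}$ and $q_{i+1}$.
- For each $A\in\mathcal A$ there are an edge $v^1v^2$ and two *chains* of $\Delta$ *links*. A link consists of two triangles $\{k,l_1,l_2\}$ and $\{k',l_1',l_2'\}$. In chain $i$, the vertex $v^i$ is joined to the first $k$, each $k'$ is joined to the next $k$, and the last $k'$ is joined to $S_A$.

Match all links with all ports so that every chain has one link matched into each neighbouring module. For a link matched with a port $m$, add the edges that make $\{m,l_1,l_1'\}$ and $\{y,l_2,l_2'\}$ triangles. The four $l$-vertices are the *slots* of the link, and are said to belong to both modules. The graph has $\Theta_d(N)$ vertices, and its maximum degree is bounded in terms of $d$.

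A chain is *closed* if all its links have $(k,k')=(1,0)$, and *open* if all have $(0,1)$. It is *split* at a link if that link has $(1,1)$, the earlier ones have $(1,0)$, and the later ones have $(0,1)$. A *state* of a module specifies:

- a stable set $\xi$ of the core with $\varphi(\xi)=0$, and complementary companions;
- a stable set of $P+A_0(\xi)$ path vertices, compatible with the terminals;
- for each ordinary $A$ with $A(\xi)=0$, two closed chains and $v^1=v^2=0$;
- for each ordinary $A$ with $A(\xi)=1$, one open chain whose $v^i$ is 1, and one closed, open or split chain whose $v^i$ is 0.

Given a state for every module, complete the assignment at each port $m$ and its link by
$$\begin{gathered}\bar y=m,\qquad y=1-m,\\ l_1=(1-k)(1-m),\quad l_2=(1-k)m,\quad l_1'=(1-k')(1-m),\quad l_2'=(1-k')m.\end{gathered}\tag{10}$$
The result is a stable set, which we call *regular*. Changing the state of one module changes only vertices belonging to that module.

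On the path we may use the odd vertices whenever $A_0=0$, and the even vertices when $A_0=1$. For $0\le j\le P$ we may also use
$$\begin{aligned}&\{q_0,q_2,\dots,q_{2j-2}\}\cup\{q_{2j+1},q_{2j+3},\dots,q_{2P-1}\}&&\text{if }\xi=\{z_1,\dots,z_{d-2},u\},\\&\{q_1,q_3,\dots,q_{2j-1}\}\cup\{q_{2j+2},q_{2j+4},\dots,q_{2P}\}&&\text{if }\xi=w^c.\end{aligned}\tag{11}$$
Consequently, for every path edge $q_iq_{i+1}$, some state contains neither end, and two states differ only by exchanging $q_i$ with $q_{i+1}$.

### 5.2. An inequality valid for RLT

Let $s$ be the sum of the slacks $1-\sum_{j\in C}x_j$, where $C$ ranges over the companion edges, the edges $y\bar y$, and the triangles $\{k,l_1,l_2\}$ and $\{k',l_1',l_2'\}$. Define
$$f=\kappa s+\sum_{\text{modules}}\Big(1+c+c'+P-\sum_{i=0}^{2P}q_i-\sum_{A\in\mathcal A}(v_A^1+v_A^2)\Big).$$
A stable set is now called *tight* if $f$ vanishes on it. By (7), regular sets are tight. Every port has coefficient $-1$ in $f$.

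**Lemma 10.** *For sufficiently large $\kappa$, the function $f$ is nonnegative on $\mathrm{RLT}_d(\mathrm{FRAC}(G_\Lambda))$.*

**Proof.** By Lemma 3, each slack in $s$ is nonnegative on this polytope. It has finitely many vertices, so it suffices to treat points with $s=0$. Let $L$ be the functional of such a point. Each clique $C$ above then contains exactly one chosen vertex, almost surely, in the distribution on any small set containing $C$.

Put $\tilde A=\prod_{x\in S_A}(1-x)$. Substituting companions one at a time gives $L(A)=L(\tilde A)$ for every atom.

For a port $m=q_i$, put $\pi_m=(1-q_{i-1})(1-q_i)(1-q_{i+1})$. Its link satisfies
$$\begin{aligned}L\big((1-k)(1-k')\big)&=L\big((l_1+l_2)(l_1'+l_2')\big)=L\big((l_1+l_1')(l_2+l_2')\big)\\&\le L\big((1-m)(l_2+l_2')\big)\le L\big((1-m)(1-y)\big)\\&=L\big((1-m)\bar y\big)\le L(\pi_m).\end{aligned}\tag{12}$$
Both sides of the second equality are $L(l_1l_2'+l_2l_1')$. Every other step follows from Lemma 3, applied to sets of at most four vertices containing an edge.

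For literals $\alpha,\beta$, that is, variables or their complements, the quantity $L(\alpha(1-\beta))$ satisfies the triangle inequality, since any three vertices form a small set. Apply this along a chain to the sequence $v^i,\ 1-k_1,\ k_1',\ 1-k_2,\dots,\ k_\Delta'$, where subscripts number the links. Steps across edges contribute zero, and steps across links are bounded by (12). Using also the small set $S_A\cup\{v^i,k_\Delta'\}$, we get
$$L\big(v^i(1-\tilde A)\big)\le L\big(v^i(1-k_\Delta')\big)\le\sum_{m\text{ matched with chain }i}L(\pi_m).$$
The small set $S_A\cup\{v^1,v^2\}$ gives $L((v^1+v^2)\tilde A)\le L(\tilde A)$. Hence
$$L(A-v^1-v^2)\ge-\sum_{m\text{ matched with either chain}}L(\pi_m).\tag{13}$$

Next consider the path. Put $q_{2P+1}=\bar c$ and $s_i=1-q_i-q_{i+1}$ for $0\le i\le 2P$. Write $\tilde A_0=Y(1-\bar c)$. We have $\sum_i(-1)^is_i=1-q_0-\bar c$ and $L(Yq_0)=L(q_0)$. Therefore
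$$L\Big(A_0+P-\sum_{i=0}^{2P}q_i\Big)=L\Big(Y\sum_{i\text{ even}}s_i+(1-Y)\sum_{i\text{ odd}}s_i\Big)\ge\sum_{i\text{ odd}}L(\pi_{q_i}).\tag{14}$$
Indeed, $L(Ys_{2P})\ge0$. For odd $i$, the inequality $\pi_{q_i}\le Ys_{i-1}+(1-Y)s_i$ holds on stable sets, and its $d+2$ variables contain an edge.

Add (13) and (14) over all modules. Each port is matched exactly once, so the terms $L(\pi_m)$ cancel. Finally, $L(\varphi)\ge0$ in each module by (5)–(6), and (7) gives $L(f)\ge0$. □

### 5.3. The lower bound for DRL\*

Fix such a $\kappa$, and write $K^t=D^t(\mathrm{FRAC}(G_\Lambda))$.

**Lemma 11.** *Let $\rho$ be a partial assignment, and let $X$ contain every module to which a variable fixed by $\rho$ belongs. Suppose that $|X|+2dt\le N/64$ and that $M$ is safe for $X$. Let $m$ be a port of $M$, and suppose that some regular set $T$ agreeing with $\rho$ has $k=k'=1$ in the link matched with $m$.*

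*If an affine function $g$ is nonnegative on $(K^t)_\rho$ and vanishes on all tight sets agreeing with $\rho$, then its coefficient of $m$ is zero.*

**Proof.** Since $M\notin X$, we may change the state of $M$ in $T$ freely without violating $\rho$. The link matched with $m$ lies in a chain of another module, so its slots remain zero. We use induction on $t$.

Let $t=0$, and let $x^\circ$ be the average of the regular sets so obtained. The variable $m$ takes both values on them. Its neighbours are two slots, which are zero, and two path vertices. By (11), no constraint (1)–(2) involving $m$ holds with equality at $x^\circ$. Thus $x^\circ\pm\varepsilon e_m$ is feasible for small $\varepsilon$. Since $g(x^\circ)=0$, the coefficient is zero.

Let $t\ge1$. By Lemmas 2 and 1, $g$ is a sum of blocks for $(K^{t-1})_\rho$, each vanishing on the tight sets that agree with $\rho$.

We apply Section 3.2 to the core of $M$, keeping the states of the other modules as in $T$. For ordinary $A$, let $V_A$ consist of $v^1,v^2$ and the two chains. In $\mathrm{off}_A$ both chains are closed and $v^1=v^2=0$. The vector $\mathrm{on}^i_A$ opens chain $i$ and sets $v^i=1$. Let $V_{A_0}$ consist of the path, its vertices $y,\bar y$, and the slots at its ports. Its off- and on-vectors use the odd and the even path vertices, respectively. All vectors are completed by (10). Tight responses are then regular sets agreeing with $\rho$.

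*The blocks are blind.* Let $p,J,\sigma,A$ be as in (B), with tight responses $T^+$ and $T^-$ having $A=1$ and $A=0$. We may assume that $T^+$ uses $\mathrm{on}_A^2$. Its first chain can then be closed, open or split, and each choice gives a regular set agreeing with $\rho$ and $\sigma$.

Comparing the open and closed choices shows that $p_\sigma^{\rm lin}(\delta_A)=\gamma$, the coefficient of $v^1$ in $p_\sigma$. Switching to $\mathrm{on}^1_A$ and deleting $v^1$ shows that $\gamma\le0$.

Add to $X$ the at most $2d$ modules to which elements of $J$ belong, obtaining $X'$. By Lemma 9, some neighbour $M'$ of $M$ is safe for $X'$. Let $\ell$ be the link of the first chain that is matched with a port $m'$ of $M'$. Splitting the chain at $\ell$ in $T^+$ gives the regular set required to apply the induction hypothesis to $p_\sigma$, $\rho\cup\sigma$, $X'$ and $m'$. So the coefficient of $m'$ in $p_\sigma$ is zero.

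Since $M'\notin X'$, its state can also be changed freely. In $T^+$, give $M'$ a state with $m'=0$. Let $\zeta$ be the regular set with the first chain open, minus the one with that chain split at $\ell$. Then $p_\sigma^{\rm lin}(\zeta)=0$. Adding $\zeta$ changes the links before $\ell$ from $(1,0)$ to $(0,1)$, together with their slots, and replaces $k$ by $l_1$ in $\ell$. The earlier links are matched into modules other than $M'$, so these changes to them do not depend on the state of $M'$.

In $T^-$, give $M'$ a state with $m'=1$. The link $\ell$ then has exactly $k$ and $l_2'$ equal to 1. Add $\zeta+e_{v^1}-e_{m'}$. The result is stable: the first $k$ of the chain is now zero, and so are the neighbours $k,l_2,l_1',m'$ of the vertex $l_1$ of $\ell$. The value of $p_\sigma$ on this set is $\gamma$. Hence $\gamma\ge0$, and (B) holds.

*The coefficient of $m$.* Proposition 5 gives $g^{\rm lin}(\delta_{A_0})=0$. Let $\epsilon_i$ be the change caused, through (10), by raising $q_i$ from 0 to 1 with all values $k,k'$ fixed. Then $\delta_{A_0}=\sum_{i=0}^{2P}(-1)^i\epsilon_i$. The exchanges provided by (11) show that all the numbers $g^{\rm lin}(\epsilon_i)$ are equal. Their alternating sum has an odd number of terms, so they are all zero.

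The slots at $m$ are zero, and thus $g^{\rm lin}(e_m+e_{\bar y}-e_y)=0$. In a state of $M$ with $m=1$, exchanging $\bar y$ for $y$ gives another tight set agreeing with $\rho$. So $g^{\rm lin}(e_{\bar y}-e_y)=0$, and $g^{\rm lin}(e_m)=0$. □

**Theorem 12.** *For every $d\ge2$ there is a constant $c_d>0$ and an infinite family of graphs $G$, of maximum degree bounded in terms of $d$, such that*
$$D^t(\mathrm{FRAC}(G))\not\subseteq\mathrm{RLT}_d(\mathrm{FRAC}(G))\quad\text{for all }t\le c_d|V(G)|.$$

**Proof.** Take $G=G_\Lambda$ and $t\le N/(128d)$. There is a regular set with a split chain, since $\varphi(\emptyset)=0$ and $E_1(\emptyset)=1$. Let $m$ be the port matched with the link where it splits. The function $f$ vanishes on all tight sets and has coefficient $-1$ at $m$. By Lemma 11, with $\rho$ and $X$ empty, it is negative somewhere on $K^t$. By Lemma 10, it is nonnegative on the RLT closure. Finally, $|V(G)|=O_d(N)$. □

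The closure $D(K)$ lies in the rank $d$ L&P closure of $K$ [9], and by (4) it lies in $\mathrm{RLT}_{d-1}(K)$. Monotonicity gives the following consequence.

**Corollary 13.** *For $d\ge2$, Theorems 7 and 12 remain true when each of the $t$ rounds is chosen freely among rank $d$ DRL\*, rank $d$ L&P and rank $d-1$ RLT, all applied in the original variables.*

This bears on a question in the conclusion of [9], which asks how rank $d$ RLT compares with the first L&P closure of the rank $d-1$ RLT closure. When closures are taken in the original variables, the former is always at least as strong [5]. Corollary 13 shows that even linearly many repetitions of the latter may fail to match it.

## 6. Conclusion

For the edge formulation of the stable set problem, rank 1 is the only rank at which the symmetry conditions can always be dropped. At every fixed rank $d\ge2$ they can be worth linearly many rounds of the decomposable closure. On graphs of treewidth at most $d+1$ they can be worth logarithmically many, even when RLT is exact. By Proposition 8, neither order can be increased.

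Two questions remain. We have not shown that RLT is exact on the graphs of Section 5, and we do not know whether exactness is compatible with a linear lower bound. It would also be useful to know how large the ratio between the DRL\* and RLT bounds can be for a weighted stable set problem.
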